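# The Exact Rate of Loss under Unknown Tame Transients in Controlled Markov Chains

Claude

*Autonomous unpublished manuscript*

The data of a finite controlled Markov chain converge along an unknown path, assumed to be tame (definable in an o-minimal structure). For a finite control set and a weakly communicating limit, one model-free control loses $O\big(\sqrt{N/(\log N\cdot\log\log N\cdots)}\big)$ against a controller who knows the path. Any fixed number of logarithmic factors is allowed, and the constant depends on the path. The same holds for compact control sets in smooth, tame, identifiable unichain models. Where optimal controls can be tied, a series test shows that this rate is exact.

## 0. Summary

Mandl and Hübner [10] studied what a transient costs a controller who does not know it. Their chain depends on a scalar identifiable parameter $\beta_n\to\alpha_0$. They find the best limit law of the reward on the scale $\sqrt N$. They show that the method of inserted estimates [9] attains it when the transient has a known regularly varying shape, or decays like $n^{-g}$ with $g>1/4$.

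They also require the optimal control to be continuous at $\alpha_0$. This excludes the situation in which the transient matters most. If two controls are tied in the limit, the transient decides for all time which is better, while the evidence for the decision fades.

We determine the cost of ignorance with ties allowed and with no condition on the speed of convergence. Instead we assume that the transient is *tame*, a non-oscillation condition satisfied by all expressions in powers, exponentials and logarithms. Let $L_N$ be the expected loss in $N$ steps against the best fully informed control, and let $\log_m$ be the $m$-th iterated logarithm. We construct one control with

$$L_N=O\left(\sqrt{\frac{N}{\log_1 N\,\log_2N\cdots\log_mN}}\right)\quad\text{for every tame transient and every } m. \tag{1}$$

This is done in two cases.

1. The control set is compact, and a smooth, tame, identifiable unichain model with a parameter of any finite dimension is known.
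2. The control set is finite, the limit is weakly communicating, and no model is known.

Under the nondegeneracy conditions of the Theorem in Section 2, a logarithmico-exponential rate $\rho$ is attainable for all tame transients if and only if

$$\sum_n\big(\rho(n)/n\big)^2=\infty . \tag{2}$$

Thus $\sqrt{N/\log N}$ is attainable and $\sqrt{N/\log^{1+\varepsilon}N}$ is not. It follows that whenever the informed controller has a best limit law, the uninformed controller attains it. Tameness cannot be replaced by complete monotonicity (Proposition 4).

For drifting communicating chains, the general bound of Wei and Luo [14] gives $N^{2/3}$, up to logarithms, on a tame transient. For bandits, Suk [13] obtains exponents approaching $1/2$ under smoothness, and $O(\sqrt N)$ is known when the best arm is fixed [1], [16]. The gap-dependent bounds of [13], [16] do not go below $\sqrt N$ for gaps of order $n^{-1/2}$. Those results are uniform over large classes. Ours hold for each transient separately, as in the theory of universal rates [2], since no uniform bound below $\sqrt N$ is possible even for constant data. To our knowledge, (1) and (2) are new already for two-armed bandits.

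Several tools are borrowed. The lower bound rests on Kakutani's criterion [7]. Section 4 uses the last-iterate technique of [11], [6] and adapts the idea of Daniilidis and Drusvyatskiy [3] that tame moving sets have integrable speed. Section 5 uses importance weighting with polynomial weights [1], [16], whose last iterate is studied for constant gaps in [15].

## 1. Fundamentals

A system moves on a finite set $I$. In state $X_n$ the controller selects $Z_n$ from a compact set $\mathbf Z\subset R^q$. The system passes to $k$ with probability $p_n(X_n,k;Z_n)$ and earns $c_n(X_n,k;Z_n)$. The total reward of the first $N$ steps is $C_N$.

Controls may depend on the past and may be randomized. A stationary control is a map $f:I\to\mathbf Z$. The data $p_t,c_t$ are defined for real $t\ge0$ and are called the *transient*. The *loss* of a control is

$$L_N=\sup EC_N-EC_N ,$$

where the supremum is over all controls, including those that use $N$ and the whole transient.

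A family of sets and functions is *tame* if it is definable in one o-minimal expansion of the real field. Everything built from arithmetic operations, exp, log and analytic functions restricted to compact boxes is tame. We use the following facts [4].

- First-order constructions, such as maximization, preserve tameness.
- A tame family of nonempty sets has a tame selection.
- A tame subset of $R$ that is unbounded above contains a half-line.
- A tame real function of $t$ is monotone and $C^2$ for large $t$.

By [12], a tame family remains tame when exp, log and antiderivatives of its continuous functions of one variable are added.

Constants in $O$, $\lesssim$ and $\asymp$ may depend on the model, the transient, $m$ and the order of a moment. They never depend on the time or the history.

**Lemma 1.** Let $u,v$ be tame, and let $t\to\infty$.

(a) If $u,v\ge0$ and $\int^\infty u<\infty=\int^\infty v$, then $u=o(v)$.

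(b) If $u$ is bounded, then $\sum|u(n+1)-u(n)|<\infty$, $u'=o(t^{-1})$ and $u''=o(t^{-2})$.

(c) If $1\le u\lesssim t$, then $u'=O(u/t)$.

*Proof.* In (a), $u/v$ has a limit in $[0,\infty]$, which can only be $0$. In (b), $u$ is eventually monotone, so $|u'|$ is integrable at infinity. Apply (a) with $v=1/t$, and repeat the argument for $tu'$. In (c), $tu'/u$ has a limit, which is finite because $\log u=O(\log t)$. □

### Case 1

The controller observes the states and knows functions $p,c$ such that

$$p_t(i,k;z)=p(i,k;z,\beta_t),\qquad c_t(i,k;z)=c(i,k;z,\beta_t).$$

The path $\beta_t\in A$ and its limit are unknown. The set $A\subset R^d$ is compact and convex, with nonempty interior.

**Assumption 1.** The family $(p,c,\beta)$ is tame. The functions $p,c$ and their first two derivatives in $\alpha$ are continuous on $\mathbf Z\times A$. For every stationary $f$ and every $\alpha$, the chain has one recurrent class.

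Let $\mu(f,\alpha)$ be the stationary distribution of the pair $(X_n,X_{n+1})$. Let $\Theta(f,\alpha)$ be the stationary reward per step, and put $\Theta(\alpha)=\max_f\Theta(f,\alpha)$. Fix $a$ so large that $\Theta(f,\alpha)+(a-\frac12)|\alpha|^2$ is convex in $\alpha$ for every $f$.

**Assumption 2.** For every $f$, the map $\alpha\mapsto\mu(f,\alpha)$ is one-to-one on $A$, and its derivative has rank $d$ everywhere.

### Case 2

The controller observes the states and the rewards, and knows only $I$ and $\mathbf Z$.

**Assumption 3.** $\mathbf Z$ is finite. The family $(p_t,c_t)$ is tame and bounded. Its limit is weakly communicating: under $p_\infty$ there is a set $I_0$ that every stationary control reaches almost surely from every state, and each state of $I_0$ is accessible from every state under some control.

This covers all unichain and all communicating limits.

Finally we fix some notation. Put $\Lambda_m(t)=\log_1t\cdots\log_mt$ and

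$$\kappa_m(t)=\frac1{t\Lambda_m(t)}=(\log_{m+1}t)' .$$

To treat all $m$ at once, let $\Lambda(t)=1$ on $[1,e]$ and $\Lambda(t)=\log t\cdot\Lambda(\log t)$ for $t>e$. Put $\kappa(t)=1/(t\Lambda(t))$. Induction over the intervals $[1,e],[e,e^e],\dots$ gives $0\le t\Lambda'/\Lambda\le1$. Hence, for large $t$,

$$\kappa(t)=\kappa_m(t)\,\kappa(\log_{m+1}t),\qquad \frac1{t\log^2t}\le\kappa(t)\le\frac1t,\qquad \kappa(t/2)\le4\kappa(t). \tag{3}$$

## 2. General results for tame transients

**Proposition 1.** Under Assumption 1 or 3 there are bounded tame functions $\Theta_t,w_t(i)$ such that, for large $t$,

$$\Delta_t(i,z)=\Theta_t+w_t(i)-\sum_kp_t(i,k;z)\big(c_t(i,k;z)+w_t(k)\big)$$

satisfies $\min_z\Delta_t(i,z)=0$ for all $i$. Put $\Delta_t=0$ for the remaining $t$, and $R_N=\sum_{n<N}\Delta_n(X_n,Z_n)$. Under any control,

$$C_N=\sum_{n<N}\Theta_n-R_N+M_N+O(1),\qquad L_N=ER_N+O(1), \tag{4}$$

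where $M$ is a martingale with bounded differences. In Case 1, $\Theta_t=\Theta(\beta_t)$.

*Proof.* Freeze the data at a large $t$. Let $V$ be the optimal reward with discount factor $\delta$. We claim that $V(i)-V(k)$ is bounded uniformly in $t$ and $\delta$.

In Case 1 the fundamental matrices are continuous on the compact set of pairs $(f,\alpha)$. The Poisson equations therefore have uniformly bounded solutions. Applying this to a discount-optimal $f$ proves the claim.

In Case 2, paths of positive limit probability keep a probability bounded away from zero. Hence uniformly random control values lead to any given $k\in I_0$ in bounded mean time, and every stationary control leads to $I_0$ in bounded mean time. The rewards and $(1-\delta)V$ are bounded. So the first fact gives $V(i)\ge\max_{I_0}V-O(1)$, and the second gives $V(i)\le\max_{I_0}V+O(1)$.

Letting $\delta\to1$ yields a bounded solution of Bellman's equation, with $w_t$ vanishing at a fixed state. Take a tame selection of such solutions. As in [10, Proposition 3], the variables

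$$c_n(X_n,X_{n+1};Z_n)+w_n(X_{n+1})-w_n(X_n)-\Theta_n+\Delta_n(X_n,Z_n)$$

are martingale differences for large $n$. By Lemma 1(b), the terms with $w$ sum to $O(1)$. This gives the first relation in (4). The second follows because $R_N\ge0$ always, while an informed controller can make $R_N=0$. □

We call the increment of $R$ over a time interval the *deficit* of that interval. A function is *logarithmico-exponential* if it is built from $t$ and constants by arithmetic operations, exp and log.

**Theorem.** Fix a model satisfying Assumptions 1 and 2 (Case 1), or fix finite sets $I,\mathbf Z$ (Case 2). Call a transient admissible if it satisfies Assumption 1 or Assumption 3, respectively.

(i) There is one control for which (1) holds for every admissible transient and every $m$.

(ii) In Case 1, suppose that each $p(i,k;\cdot,\cdot)$ is everywhere positive or identically zero, and that $\Theta$ is not differentiable at some interior point of $A$. In Case 2, suppose that $|I|,|\mathbf Z|\ge2$. Let $\rho>0$ be logarithmico-exponential. Then a control with $L_N=O(\rho(N))$ for every admissible transient exists if and only if (2) holds.

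*Proof.* Part (i) consists of Propositions 5 and 6 below.

Suppose that (2) holds. Then $v(t)=\int^t\rho(s)^2s^{-2}ds$ tends to infinity and is definable in the Pfaffian closure of the real field. Every function definable there is eventually bounded by an iterated exponential [8]. Applied to the inverse of $v$, this gives $v\ge\log_mt$ for some $m$ and large $t$. The limit of $v'/\kappa_m$ exists and must therefore be infinite. Thus $\rho(t)\ge\sqrt{t/\Lambda_m(t)}$ eventually, and (i) applies.

Suppose that (2) fails. Put

$$\psi(t)=t^{-2/3}+\frac{\rho(t)}t\Big(\int_t^\infty\rho(s)^2s^{-2}ds\Big)^{-1/4}.$$

This function is tame, square-summable, not summable, and eventually decreasing. Moreover $N\psi(N)/\rho(N)\to\infty$. By Proposition 3 and the example following it, every control has $\limsup L_N/\rho(N)=\infty$ for some admissible transient. □

We now return to the question of [10]. Put $\xi_N=(C_N-\sum_{n<N}\Theta_n)/\sqrt N$. Call a distribution function $\Gamma$ the *best limit law* of a transient if $\xi_N$ converges in law to $\Gamma$ under some informed control, and if under every control $\liminf P(\xi_N<x)\ge\Gamma(x)$ at the continuity points of $\Gamma$. Let $v(i,z)$ be the variance of $c_\infty(i,k;z)+w_\infty(k)$ when $k$ has distribution $p_\infty(i,\cdot\,;z)$.

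**Proposition 2.** Consider an admissible transient in Case 1 or 2.

(i) If a best limit law exists, the control of the Theorem attains it.

(ii) The best limit law exists and equals $N(0,\zeta)$ if, for some numbers $y(i)$,

$$v(i,z)-\zeta+\sum_kp_\infty(i,k;z)y(k)-y(i)=0\quad\text{whenever }\Delta_\infty(i,z)=0. \tag{5}$$

*Proof.* (i) By (4), $\xi_N\le M_N/\sqrt N+o(1)$ under any control, and $M_N/\sqrt N$ is bounded in mean square. So $\Gamma$ has mean at most $0$. Under our control $ER_N=o(\sqrt N)$, so $\xi_N$ is uniformly integrable and each of its limit laws has mean $0$. Such a law is stochastically no larger than $\Gamma$. It therefore equals $\Gamma$.

(ii) By compactness, for each $\delta>0$ the left side of (5) is at most $\delta+K_\delta\Delta_\infty(i,z)$ in absolute value. Consider any sequence of controls with $ER_N=o(N)$. Summing along the trajectory shows that the sum of the conditional variances of the differences of $M$, divided by $N$, tends to $\zeta$ in probability. By the martingale central limit theorem [5], $M_N/\sqrt N$ tends in law to $N(0,\zeta)$. In particular, the control with $R_N=0$ attains this law.

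For an arbitrary control, $P(\xi_N\ge x,\ R_N>N^{2/3})\to0$. Modify the control by switching to zero deficit as soon as $R$ exceeds $N^{2/3}$. The previous paragraph applies to the modified control. Together with (4), it bounds $\limsup P(\xi_N\ge x)$ by the normal tail. □

**Remark 1.** Condition (5) holds if the limit is unichain and each $\Delta_\infty(i,\cdot)$ has a single zero. Then $\zeta$ is the variance in [10, Proposition 6]. So the law found there is attained for every power $n^{-g}$, $g>0$, and even for $1/\log\log n$, without knowledge of the shape. The two sets of hypotheses are not nested, since [10] requires neither tameness nor the rank condition at every stationary control.

## 3. Control with the transient known up to its sign

**Proposition 3.** Let Assumption 1 hold, and let each $p(i,k;\cdot,\cdot)$ be everywhere positive or identically zero. Let $\Theta$ be nondifferentiable at an interior point $\alpha_0$. Then there is a vector $v$ with the following property.

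Let $\psi>0$ be tame together with the model, with $\sum\psi(n)=\infty$ and $\sum\psi(n)^2<\infty$. Put $\beta_t^\pm=\alpha_0\pm\psi(t)v$ for large $t$, and $\beta^\pm_t=\alpha_0$ before. Then the losses of any control based on the states satisfy

$$L_N^++L_N^-\gtrsim\sum_{n<N}\psi(n)\quad\text{for large }N.$$

*Proof.* The superscript $0$ refers to the constant parameter $\alpha_0$. The function $\Theta(\alpha)+a|\alpha|^2$ is convex and has two distinct subgradients at $\alpha_0$. If $v$ is their difference, then

$$\Theta_t^++\Theta_t^--2\Theta^0\gtrsim\psi(t). \tag{6}$$

We claim that $e=w_t^\pm-w^0$ is $O(\psi(t))$. Subtracting the two Bellman equations gives stationary controls $f',f''$ whose transition matrices at $\alpha_0$ satisfy

$$P_{f''}e-O(\psi)\le e\le P_{f'}e+O(\psi).$$

If the claim failed, we could rescale $e$ to have minimum $0$ and maximum $1$, and pass to a limit with $P_{f''}e\le e\le P_{f'}e$. Then $\{e=1\}$ is closed under $f'$ and $\{e=0\}$ is closed under $f''$. A stationary control combining the two has two recurrent classes, contrary to Assumption 1.

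Thus $y_t=w_t^++w_t^--2w^0=O(\psi)$. Taylor's formula gives

$$(\Delta_t^++\Delta_t^-)(i,z)=\Theta_t^++\Theta_t^--2\Theta^0+2\Delta^0(i,z)+y_t(i)-\sum_kp(i,k;z,\alpha_0)y_t(k)+O(\psi^2).$$

Sum this along the trajectory. Under $P^0$, the terms with $y$ form a martingale bounded in mean square, plus $O(1)$. By (6) there is $\delta>0$ such that

$$P^0\Big(R_N^++R_N^-\ge2\delta\sum_{n<N}\psi(n)\Big)\to1 .$$

For each large $N$, one of the events $\{R_N^\pm\ge\delta\sum_{n<N}\psi(n)\}$ therefore has $P^0$-probability at least $1/3$. The relative entropy of $P^0$ with respect to $P^\pm$ is $O(\sum\psi(n)^2)=O(1)$. So that event has probability $\gtrsim1$ under the corresponding measure $P^\pm$. Now apply (4). □

**Example.** Let $I=\{0,1\}$, $\mathbf Z=\{-1,1\}$ and

$$p(i,1;z,\alpha)=\tfrac12+z\alpha,\qquad c(i,k;z,\alpha)=k,\qquad|\alpha|\le\tfrac13 . \tag{7}$$

This is the chain of [10, Remark 2] with a different reward. Here $\Theta(\alpha)=\frac12+|\alpha|$, so Proposition 3 applies at $\alpha_0=0$. The rewards reveal nothing beyond the states, so the lower bound holds in Case 2 as well. Larger $I$ and $\mathbf Z$ are handled by adding states that are never entered and copies of control values. Condition (5) holds with $\zeta=1/4$, so Proposition 2 applies despite the tie.

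**Proposition 4.** In (7), for every control there is a completely monotone $\beta_t\to0$ such that $L_N=o(\sqrt N)$ fails for $\beta$ or for $-\beta$.

*Proof.* Let $a_1,a_2,\dots$ be independent, with $a_l$ uniform on the integers in $[2^l,2^{l+1})$. Put $T_l=4^{a_l^2}$ and

$$\beta_t=\varepsilon\sum_lT_l^{-1/2}e^{-t/T_l}.$$

For $1\le T\le T'$ we have $\sum_n(TT')^{-1/2}e^{-n/T-n/T'}\le2\sqrt{T/T'}$. Hence two realizations satisfy

$$\sum_n\beta_n\beta_n'\lesssim\varepsilon^2\big(1+\#\{l:a_l=a_l'\}\big).$$

Fix $l$ and $a_l$, and average $P^\beta$ over the other coordinates. The density of this average with respect to $P^0$ has second moment $E\prod_n(1+4\beta_n\beta_n')=1+O(\varepsilon^2)$, uniformly in $l$. For small $\varepsilon$, the average is thus within $1/4$ of $P^0$ in total variation. The same is true for $-\beta$.

Let $x_l$ be the fraction of times $n<T_l$ with $Z_n=1$. It follows that $E^\beta(1-x_l)+E^{-\beta}x_l$ has average at least $1/2$ over $\beta$. On the other hand, this quantity is $\lesssim(L^\beta_{T_l}+L^{-\beta}_{T_l})/\sqrt{T_l}$. By bounded convergence, the last ratio cannot tend to zero for every $\beta$. □

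## 4. Control with a known parametric model

Assumptions 1 and 2 hold in this section. Block $j$ consists of the times $j^3\le n<(j+1)^3$, and has length $b_j\asymp j^2$. Let $\gamma_j$ be the value of $\beta$ at the midpoint $(j^3+(j+1)^3-1)/2$. It is a tame function of real $j$. One stationary control is used in each block.

**Lemma 2.** Conditionally on the past and on the control $f$ used in block $j$, the expected deficit of the block is

$$b_j\big(\Theta(\gamma_j)-\Theta(f,\gamma_j)\big)+O(1).$$

Moreover, the block yields an estimate $\hat\alpha_j$ whose error $e_j=\hat\alpha_j-\gamma_j$ satisfies, under the same conditioning,

$$|Ee_j|\lesssim j^{-2},\qquad E|e_j|^2\lesssim j^{-2}. \tag{8}$$

*Proof.* By Lemma 1(b), $\beta_n-\gamma_j=O(1/j)$ in the block, and these differences sum to $O(1)$. So for any function $g$ with bounded first and second derivatives, the block sum of $g(\beta_n)$ is $b_jg(\gamma_j)+O(1)$. Lemma 1(b) applied to $\Theta_t$ shows likewise that the block sum of $\Theta_n$ is $b_j\Theta(\gamma_j)+O(1)$.

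The solutions of the Poisson equations are bounded and Lipschitz in $\alpha$, uniformly in $f$. Applied to the reward, they show that its expectation over the block is $b_j\Theta(f,\gamma_j)+O(1)$. With (4) this proves the first assertion. Applied to the indicators of pairs, they show that the empirical distribution $\hat\mu$ of $(X_n,X_{n+1})$ in the block satisfies

$$x:=\hat\mu-\mu(f,\gamma_j)=b_j^{-1}\big(\text{a sum of $b_j$ bounded martingale differences}+O(1)\big).$$

Thus $|Ex|$ and $E|x|^2$ are $O(j^{-2})$.

Let $\tilde\alpha$ minimize $|\hat\mu-\mu(f,\alpha)|$ over $A$. Assumption 2 and compactness give $|\mu(f,\alpha)-\mu(f,\alpha')|\gtrsim|\alpha-\alpha'|$. Hence $|\tilde\alpha-\gamma_j|\lesssim|x|$. Let $B(\alpha)$ be the Moore–Penrose left inverse of the derivative of $\mu(f,\cdot)$. It is bounded and Lipschitz, uniformly in $f$. Define

$$\hat\alpha_j=\tilde\alpha+B(\tilde\alpha)\big(\hat\mu-\mu(f,\tilde\alpha)\big).$$

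Taylor's formula gives $e_j=B(\gamma_j)x+O(|x|^2)$, and (8) follows. □

The controller will track a subgradient of a convex function, rather than the parameter itself. Put

$$\Psi(\alpha)=\Theta(\alpha)+a|\alpha|^2,\qquad\Psi^*(u)=\max_{\alpha\in A}\big(u\cdot\alpha-\Psi(\alpha)\big),\qquad g_j(u)=\Psi^*(u)-u\cdot\gamma_j+\Psi(\gamma_j).$$

The function $g_j$ is convex and nonnegative. Its gradient is 1-Lipschitz, because $\Psi$ is 1-strongly convex.

Let $U$ be a closed ball containing all the vectors $\nabla_\alpha\Theta(f,\alpha)+2a\alpha$. For $f$ optimal at $\alpha=\gamma_j$, this vector is a subgradient of $\Psi$ at $\gamma_j$. So $g_j$ has a zero in $U$.

By the minimax theorem, each $u$ has a distribution $\nu_u$ on the stationary controls such that

$$\int\Theta(f,\alpha)\,\nu_u(df)+a|\alpha|^2-u\cdot\alpha\ge-\Psi^*(u),\qquad\alpha\in A.$$

We choose $\nu_u$ measurably. Then

$$\Theta(\gamma_j)-\int\Theta(f,\gamma_j)\,\nu_u(df)\le g_j(u). \tag{9}$$

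**The control.** Act arbitrarily until the end of block 1, using a stationary control. After block $J$, put

$$\tau_j=\sum_{l=j}^J\kappa(l),\qquad\sigma_j=j\sqrt{\kappa(j)\tau_j}.$$

Starting from the centre $u_0$ of $U$, compute

$$u_j=\arg\min_{u\in U}\Big\{\sigma_j\big(\Psi^*(u)-u\cdot\hat\alpha_j\big)+\tfrac12|u-u_{j-1}|^2\Big\},\qquad j=1,\dots,J. \tag{10}$$

In block $J+1$, use a stationary control drawn from $\nu_{u_J}$. The recursion is computed afresh for each $J$.

For the analysis, fix $m$ and put

$$\varphi_j=\sqrt{\kappa_m(j)}/j,\qquad \mathcal K_j(\lambda)=\{u\in U:g_j(u)\le\lambda\varphi_j\}.$$

**Lemma 3.** For all large $j$, all $\lambda\ge1$ and all $u\in\mathcal K_j(\lambda)$,

$$\operatorname{dist}\big(u,\mathcal K_{j+1}(\lambda)\big)\le\sqrt\lambda\,\kappa_{m+1}(j+1).$$

*Proof.* Otherwise the statement fails for all large real $j$, and there are tame functions $u(j),\lambda(j)$ witnessing the failure. Put $x=\min\{1,\lambda(j)/\lambda(j+1)\}$, and let $u^*\in U$ be a zero of $g_{j+1}$. By convexity,

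$$xu(j+1)+(1-x)u^*\in\mathcal K_{j+1}(\lambda(j)).$$

Hence

$$\sqrt{\lambda(j)}\,\kappa_{m+1}(j+1)<|u(j+1)-u(j)|+(1-x)\operatorname{diam}U .$$

Use $1-x\le2(1-\sqrt x)$ and divide by $\sqrt{\lambda(j)}\ge1$. This gives

$$\kappa_{m+1}(j+1)<|u(j+1)-u(j)|+2\operatorname{diam}U\,\big|\lambda(j)^{-1/2}-\lambda(j+1)^{-1/2}\big| .$$

The right side is summable by Lemma 1(b). The left side is not. □

**Proposition 5.** Under Assumptions 1 and 2, the control (10) satisfies (1).

*Proof.* Fix a large $J$, and put

$$S=\log_{m+1}J,\qquad\varepsilon=\kappa(S),\qquad\ell_j=\sum_{l=j}^J\kappa_m(l),\qquad\lambda_j=\max\{1,g_j(u_j)/\varphi_j\}.$$

We shall prove that $E\lambda_J=O(1)$.

Only indices with $\ell_j\le S/2$ will be used. For them $S/2\le\log_{m+1}j\le S$, so they are large when $J$ is large. By (3), $S^{-3/2}\le\varepsilon\le S^{-1}$, and on this range

$$\kappa(j)\asymp\varepsilon\kappa_m(j),\qquad\tau_j\asymp\varepsilon\ell_j,\qquad\omega_j:=\sigma_j\varphi_j\asymp\varepsilon\kappa_m(j)\sqrt{\ell_j}.$$

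Furthermore $\sigma_j^2/j^2\le\omega_j\sqrt{\tau_j}$, and

$$\sigma_j/j^2=\omega_j\sqrt{\Lambda_m(j)/j}\le\omega_j\kappa(j)^{1/4}\le\omega_j\tau_j^{1/4}.$$

Therefore

$$(\sigma_j+\sigma_j^2)/j^2\lesssim\omega_j(\ell_j/S)^{1/4}. \tag{11}$$

*Step 1: comparison with one level.* Take $s<J$ with $\ell:=\ell_{s+1}\le S/2$. Let $\lambda\ge1$ be determined by the first $s$ blocks, and put $d_j=\operatorname{dist}(u_j,\mathcal K_j(\lambda))$.

By (10), $u_j$ minimizes $\sigma_jg_j(u)+\frac12|u-u_{j-1}-\sigma_je_j|^2$ over $U$. Thus, for $v\in\mathcal K_j(\lambda)$,

$$d_j^2+2\omega_j(\lambda_j-\lambda)^+\le|u_{j-1}+\sigma_je_j-v|^2 .$$

Indeed, the left side vanishes if $\lambda_j\le\lambda$. Otherwise the inequality follows from the strong convexity of the minimized function.

For $j>s$, choose $v$ nearest to $u_{j-1}$. It is determined before block $j$. By Lemma 3,

$$|u_{j-1}-v|\le d_{j-1}+2\sqrt\lambda\,\kappa_m(j)/S .$$

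Put $Q_j^2=Ed_j^2+2\sum_{s<l\le j}\omega_lE(\lambda_l-\lambda)^+$. From (8), (11) and Minkowski's inequality,

$$Q_j^2\le\Big(Q_{j-1}+2\sqrt{E\lambda}\,\kappa_m(j)/S\Big)^2+O\big(\omega_j(\ell/S)^{1/4}\big).$$

Iterate this, using $(x+\sqrt y)^2+z\le(x+\sqrt{y+z})^2$ for $x,y,z\ge0$. Since $\sum_{j>s}\omega_j\lesssim\varepsilon\ell^{3/2}$, we obtain

$$\sum_{s<j\le J}\omega_jE(\lambda_j-\lambda)^+\lesssim Ed_s^2+(\ell/S)^2E\lambda+\varepsilon\ell^{3/2}(\ell/S)^{1/4}. \tag{12}$$

*Step 2: descent to the last iterate.* Put $x_l=4^l\ell_J$ and $W_l=\{j:x_l/4<\ell_j\le x_l\}$ for $0\le l\le\bar l$, where $\bar l$ is the largest index with $x_{\bar l}\le S/2$. Then $W_0=\{J\}$. Since $\ell_{j-1}\le3\ell_j$, we have $\sum_{W_l}\kappa_m(j)\ge x_l/12$. Consequently

$$\sum_{j\in W_l}\omega_j\gtrsim\varepsilon x_l^{3/2}.$$

First apply (12) with $s+1=\min W_{\bar l}$ and $\lambda=1$. Here $d_s\le\operatorname{diam}U$, $x_{\bar l}\asymp S$ and $\varepsilon S^{3/2}\ge1$. So some $j\in W_{\bar l}$ has $E\lambda_j=O(1)$.

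Next, given $s\in W_l$ with $l\ge1$, apply (12) with $\lambda=\lambda_s$, so that $d_s=0$. Some $j\in W_{l-1}$ then satisfies

$$E\lambda_j\le E\lambda_s+O\Big(\frac{\sqrt{x_l}}{\varepsilon S^2}E\lambda_s+(x_l/S)^{1/4}\Big)\le E\lambda_s\Big(1+O\big((x_l/S)^{1/4}\big)\Big).$$

The sum $\sum_l(x_l/S)^{1/4}$ is bounded. Descending from $W_{\bar l}$ to $W_0$ gives $E\lambda_J=O(1)$.

*Step 3: the loss.* Lemma 3 provides $v\in\mathcal K_{J+1}(\lambda_J)$ with $|u_J-v|\le\sqrt{\lambda_J}/J$. A nonnegative function with a 1-Lipschitz gradient satisfies $|\nabla g|^2\le2g$, and hence $g(u)\le2g(v)+|u-v|^2$. Therefore

$$Eg_{J+1}(u_J)\le(2\varphi_{J+1}+J^{-2})E\lambda_J\lesssim\varphi_{J+1}.$$

By (9) and Lemma 2, block $j$ has expected deficit $O(j^2\varphi_j)=O(\sqrt{j/\Lambda_m(j)})$. Summing over $j\le N^{1/3}$ and using (4) gives (1). □

## 5. Control without information on the model

Assumption 3 holds in this section. Let $F$ be the set of stationary controls, and $K=|F|$. Each $\Delta_t(i,z)$ is eventually zero or eventually positive. So some $f^*\in F$ has $\Delta_t(i,f^*(i))=0$ for all $i$ and all large $t$.

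For $r=2,4,8,\dots$, *epoch* $r$ consists of the times in $[r^{20},(2r)^{20})$. Within it we write $n=r^{20}$.

A *trial* of $f$ of length $b$ is performed as follows. Draw $\nu$ uniformly from $\{0,\dots,|I|\}$. Use independent uniform control values for $\nu$ steps, and then use $f$ for $b-\nu$ steps. Trials are *short*, with $b=r^8=n^{2/5}$, or *long*, with $b=r^{12}=n^{3/5}$. By (4), the reward $Y$ and the deficit $D$ of a trial satisfy

$$Y=\sum_{t\in\text{trial}}\Theta_t-D+\xi+O(1), \tag{13}$$

where $\xi$ is a sum of $b$ bounded martingale differences. For $f^*$ and large $r$ we have $D=O(1)$.

A stationary control may mix slowly or have several recurrent classes. The next lemma shows that its deficit is still governed by one tame function. For $\theta\in\{2/5,3/5\}$, let $h_t$ solve

$$h_t(i)=\Delta_t(i,f(i))+(1-t^{-\theta})\sum_kp_t(i,k;f(i))h_t(k),$$

and put $G_f^\theta(t)=1+\max_ih_t(i)$.

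**Lemma 4.** Let $r$ be large. Conditionally on the past, a trial of $f$ of length $b=n^\theta$ in epoch $r$ satisfies

$$1+ED\gtrsim G_f^\theta(n),\qquad ED^s\lesssim G_f^\theta(n)^s,\quad s=1,2,\dots$$

Moreover, $G_f^{3/5}(n)\lesssim r^4G_f^{2/5}(n)$.

*Proof.* Write $G=G^\theta_f(n)$. Apply Lemma 1(c) to $1+h_t(i)$. Throughout the epoch it gives $G_f^\theta(t)\asymp G$ and $|h_{t+1}-h_t|\lesssim G/n$. Thus $h$ varies by $o(G)$ over $b$ steps.

Suppose that $f$ is used for $l\le b$ steps from state $i$ at time $t$. Iterating the equation for $h$ gives

$$h_t(i)=E\Big[\sum_{v<l}\delta_v\Delta_{t+v}(X_{t+v},Z_{t+v})+\delta_lh_{t+l}(X_{t+l})\Big]+o(G), \tag{14}$$

where $\delta_v=\prod_{u<v}(1-(t+u)^{-\theta})$. Here $\delta_v\ge1/4$, and $1-\delta_l\gtrsim1$ if $l\ge b/2$.

By (14), any such stretch has expected deficit $O(G)$. Expand $D^s$ as a sum over ordered $s$-tuples of times and condition successively. This gives $ED^s\lesssim G^s$.

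For the lower bound, let the trial begin at time $t$. The frozen chain reaches $I_0$ in bounded mean time, so some $k\in I_0$ has $h_t(k)\ge\max h_t-O(1)$. With probability $\gtrsim1$, the random part of the trial ends in $k$. On that event, (14) shows that the remaining expected deficit is at least

$$(1-\delta_{b-\nu})\max h_t-O(1)-o(G).$$

Hence $1+ED\gtrsim G$.

Finally, a long trial splits into $r^4$ stretches, each of expected deficit $O(G_f^{2/5}(n))$. The last assertion follows from the lower bound just proved. □

Define the step size

$$\eta(t)=\sqrt{\kappa(t)}\Big/\Big(1+\int_1^t\kappa\Big).$$

It is decreasing, at most $t^{-1/2}$, and square-integrable. For $t\ge e$, substitution gives $\int_1^t\kappa=1+\int_1^{\log t}\kappa$. Hence $\int_1^t\kappa\le m+1+\log_{m+2}t$ for large $t$. By (3),

$$\eta(t)\ge\bar\eta_m(t):=\sqrt{\kappa_m(t)}/\log_{m+1}t\quad\text{for large }t. \tag{15}$$

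**The control.** Act arbitrarily until the first epoch with $r\ge K$. From then on, each epoch starts with a screening in two stages.

1. Give every $f\in F$ exactly $r$ short trials. Keep those whose mean reward is within $r^4$ of the largest.
2. Give every kept $f$ exactly $r$ long trials. Let $F_r$ consist of those whose mean reward is within $r^6$ of the largest.

Next make one long trial of a member of $F_r$, followed by $(2^{20}-1)r^8-2Kr-1$ long *main trials*. Fill the remaining time, at most $2Kr^{13}$ steps, with long trials of a member of $F_r$, cutting the last one short.

Number the main trials $j=1,2,\dots$ consecutively through all epochs. Let $n_j$ be the starting time of the epoch of trial $j$, and put $\eta_j=\eta(n_j)$. The controller keeps scores $S_j(f)$, with $S_1=0$, which are never reset. Put

$$x_j(f)=1+\max_{f'\in F}S_j(f')-S_j(f).$$

The control $f_j$ for trial $j$ is drawn from $F_r$ with probabilities

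$$q_j(f)\ \text{ proportional to }\ \min\{x_j(f),r^4\}^{-3/2}. \tag{16}$$

Let $Y_j$ be the reward of this trial, and $Y_j^-$ that of the trial immediately before it. Set $S_{j+1}=S_j+\eta_jU_j$, where

$$U_j(f)=\begin{cases}(Y_j-Y_j^-)\,1\{f_j=f\}/q_j(f),&f\in F_r,\\ Y_j-Y_j^--r^6,&f\notin F_r.\end{cases}$$

An epoch contains $\asymp r^8$ main trials. Therefore

$$\sum_j\eta_j<\infty,\qquad\sum_j\eta_j^2n_j^{3/5}\lesssim\sum_rr^{20}\eta(r^{20})^2<\infty. \tag{17}$$

**Lemma 5.** For some $\delta>0$, the following holds with probability $1-O(e^{-\delta r})$. The control $f^*$ survives both stages, and every survivor of the stage with length $b=n^\theta$ has $G_f^\theta(n)\lesssim\sqrt b$. The expected deficit of epoch $r$ outside its main trials is $O(r^9)$.

*Proof.* Consider a stage in which $f^*$ takes part. It lasts at most $Krb$ steps. By Lemma 1(b), the sum of $\Theta_t$ over a trial varies during the stage by $O(rb^2/n)=o(\sqrt b)$.

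Let $\bar D_f$ be the mean deficit of the $r$ trials of $f$. By (13) and Azuma's inequality, outside an event of probability $O(e^{-\delta r})$, the mean reward of each $f$ equals a common number minus $\bar D_f$, with error at most $\sqrt b/3$. We have $\bar D_f\ge0$ and $\bar D_{f^*}=O(1)$. Hence $f^*$ survives, and every survivor has $\bar D_f\le2\sqrt b$.

By Lemma 4 and the Paley–Zygmund inequality, each trial has $1+D\gtrsim G_f^\theta(n)$ with conditional probability $\gtrsim1$. Azuma's inequality then gives $1+\bar D_f\gtrsim G_f^\theta(n)$, again outside an event of probability $O(e^{-\delta r})$. This proves the first assertion.

The first stage lasts $Kr^9$ steps. If it succeeds, its survivors have $G_f^{3/5}(n)\lesssim r^8$ by Lemma 4, so the second stage has expected deficit $O(r^9)$. If both succeed, the other trials that are not main contribute $O(r^7)$. Failures contribute $O(r^{20}e^{-\delta r})$. □

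Call an epoch *good* if $r$ is large enough for the above estimates and the event of Lemma 5 occurs. Put

$$H_f(t)=\min\{G_f^{3/5}(t),\,t^{3/10}\}.$$

The next lemma bounds the probability of trying $f$ in terms of the evidence accumulated against it over all earlier epochs.

**Lemma 6.** There is a random variable $W\ge1$ with finite moments of all orders such that, in all good epochs and for $f\in F_r$,

$$q_j(f)\lesssim W^3\Big[\Big(1+\sum_{l<j}\eta_lH_f(n_l)\Big)^{-3/2}+r^{-6}\Big].$$

*Proof.* Let $\chi_j$ indicate that the epoch of trial $j$ is good. Let $E_j$ denote expectation given the history before $f_j$ is drawn. This history determines $\chi_j$. By (16),

$$1/q_j(f)\le K\min\{x_j(f)^{3/2},r^6\},\qquad f\in F_r. \tag{18}$$

Thus $|U_j|\lesssim r^{18}$ always. By Lemma 5, the total contribution of the epochs that are not good, both to the scores and to $\sum\eta_lH_f(n_l)$, is bounded by a variable $W_0$ with all moments.

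*Step 1: the drift.* Put $B_j=\sum_{t\in\text{trial }j}\Theta_t-Y_j^-$. This is determined before $f_j$ is drawn. The sums of $\Theta_t$ over consecutive long trials differ by $O(r^4)$. By (13) and Lemmas 4 and 5, the variables

$$V_j=\chi_j(1+|B_j|/r^6)$$

have moments of every order bounded uniformly in $j$.

In a good epoch, (13) gives

$$E_jU_j(f)=B_j-d_j(f)+O(1).$$

Here $d_j(f)$ is the conditional expected deficit of a trial of $f$ if $f\in F_r$. Otherwise $d_j(f)=r^6+\sum_{f'\in F_r}q_j(f')d_j(f')$. In both cases

$$d_j(f)\ge0,\qquad 1+d_j(f)\gtrsim H_f(n_j),\qquad d_j(f^*)=O(1). \tag{19}$$

Put $T_j(f)=\sum_{l<j}\chi_l\eta_ld_l(f)$, which is nondecreasing in $j$.

*Step 2: the noise.* Put $y_j(f)=\max_{l\le j}x_l(f)$, and consider the martingale differences

$$e_j=\chi_j\eta_j\big(U_j(f)-E_jU_j(f)\big)\big/y_j(f)^{3/4}.$$

Write $q=q_j(f)$ if $f\in F_r$, and $q=1$ otherwise. For $s\ge2$ we have $\chi_jE_j|U_j(f)|^s\lesssim q^{1-s}(r^6V_j)^s$. Using (18) and $\eta_j^2\le r^{-20}$, we get

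$$E_j|e_j|^s\lesssim\eta_j^2r^{12}\big(\eta_j^2r^{12}/q\big)^{s/2-1}V_j^s\lesssim\eta_j^2r^{12}V_j^s .$$

The Burkholder–Rosenthal inequality [5] states that

$$E\sup_j\Big|\sum_{l<j}e_l\Big|^s\lesssim E\Big(\sum_lE_le_l^2\Big)^{s/2}+\sum_lE|e_l|^s .$$

The right side is finite by (17) and Minkowski's inequality. Since $y_j(f)$ is nondecreasing, summation by parts and Young's inequality give

$$\Big|\sum_{l<j}y_l(f)^{3/4}e_l\Big|\le2y_j(f)^{3/4}\sup_{j'}\Big|\sum_{l<j'}e_l\Big|\le\frac{y_j(f)}{10}+W_1,$$

where $W_1$ has all moments.

*Step 3: a pathwise estimate.* We have $x_j(f)-x_j(f^*)=S_j(f^*)-S_j(f)$, and the terms $B_l$ cancel in this difference. Write $y_j^*=y_j(f^*)$. By (17) and the preceding steps, there is $W\ge1+W_0$ with all moments such that, for all $j$ and $f$,

$$|x_j(f)-x_j(f^*)-T_j(f)|\le\tfrac1{10}\big(y_j(f)+y_j^*\big)+W. \tag{20}$$

Taking running maxima in (20) gives $y_j(f)\le2(y_j^*+T_j(f)+W)$. Inserting this into (20) yields

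$$x_j(f)-x_j(f^*)\ge0.8\,T_j(f)-0.3\,y_j^*-1.2\,W. \tag{21}$$

Apply (21) to an $f$ with the highest score, for which $x_j(f)=1$. We obtain $x_j(f^*)\le1+0.3y_j^*+1.2W$ for every $j$. Hence $y_j^*\le4W$.

Now (21) gives $x_j(f)\ge0.8T_j(f)-2.4W$ for every $f$. By (17), (19) and $x_j(f)\ge1$,

$$1+\sum_{l<j}\eta_lH_f(n_l)\lesssim T_j(f)+W\lesssim Wx_j(f).$$

In a good epoch $f^*\in F_r$, so the normalizing sum in (16) is at least $(4W)^{-3/2}$. The lemma follows. □

**Proposition 6.** Under Assumption 3, the control of this section satisfies (1).

*Proof.* Fix $m$ and a large $t_0$. Define the tame functions

$$u_f(t)=t^{-3/5}H_f(t),\qquad Q_f(t)=1+\int_{t_0}^t\bar\eta_mu_f,\qquad\psi_f=u_fQ_f^{-3/2}.$$

Then

$$\int_{t_0}^\infty\bar\eta_m\psi_f=\int_{t_0}^\infty Q_f'Q_f^{-3/2}\le2,\qquad\int_{t_0}^\infty\bar\eta_m\sqrt{\kappa_m}=\int_{t_0}^\infty\kappa_{m+1}=\infty .$$

By Lemma 1(a),

$$\psi_f=o(\sqrt{\kappa_m}). \tag{22}$$

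By Lemma 1(c), $u_f(t)\asymp u_f(n)$ throughout an epoch. The epoch thus contributes to $\sum\eta_lH_f(n_l)$ at least

$$r^8\eta(n)H_f(n)=n\eta(n)u_f(n)\gtrsim\int_{\text{epoch}}\eta u_f .$$

With (15) this gives $1+\sum_{l<j}\eta_lH_f(n_l)\gtrsim Q_f(n_j)$.

In a good epoch, a main trial of $f\in F_r$ has conditional expected deficit $O(H_f(n))$. By Lemmas 5 and 6 and by (22), the expected deficit of the whole epoch is

$$\lesssim r^9+\sum_{f\in F}r^8H_f(n)\big(Q_f(n)^{-3/2}+r^{-6}\big)\lesssim n^{9/20}+n\sum_{f\in F}\psi_f(n)\lesssim\sqrt{n/\Lambda_m(n)} .$$

The starting times $n$ grow geometrically. Summing over $n\le N$ and using (4) proves (1). □

This completes the proof of the Theorem.

**Remark 2.** Proposition 6 also covers damped oscillations of known period, of the kind discussed in [10, Remark 2]. One adds the time modulo the period to the state. The data must be tame along the residue classes, and the enlarged limit must be weakly communicating.

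**Remark 3.** The control of this section enumerates all stationary controls. We make no claim about computational efficiency or about the dependence of the constants on $|I|$ and $|\mathbf Z|$.
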